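# Offer Sets Under a Fixed Logit Model of Euclidean Distance: An Approximation Threshold Near 0.88

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farias, Li and Sinha compute personalized offer sets in sub-linear time with approximation factor $1-1/e$. We ask how far this factor can be raised for conversion under a fixed mixed logit model. Users and items lie in a Euclidean space of arbitrary dimension, and an item at distance $r$ has logit weight $ae^{-r^\theta}$, where $a$ and $\theta$ are constants.

For $1\le\theta<2$, the best factor attainable for every constant $a$ is a number $\rho^*\in[0.88,0.884)$, which we characterize exactly. Achieving $\rho^*+\epsilon$ is NP-hard for all sufficiently large constants $a$. For every constant $a$, a randomized polynomial-time algorithm achieves $\rho^*-\epsilon$. Under the assumptions of Farias et al., and with polylogarithmically many slots and user types, it runs in sub-linear time at the cost of a small additive error. For inner-product utilities ($\theta=2$) the NP-hardness persists, and for large $a$ we construct instances on which polynomially many levels of the sum-of-squares hierarchy do not beat $1-1/e$.

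## 1. Introduction

A recommender typically embeds users and items in a common space and lets utility fall with distance. Farias, Li and Sinha (2020), henceforth FLS, use this geometry to gain speed. They retrieve a small candidate set with near neighbor queries and then run the greedy algorithm on it. Their factor $1-1/e$ comes from submodularity alone.

That factor is optimal for mixed logit models with arbitrary weights. The hard instances are coverage problems, in which a user is strongly attracted to a few items and not at all to the rest. A fixed distance-based model does not obviously contain them. Attraction is bounded at distance zero and is never exactly zero, so a user surrounded by too many offered items converts whichever ones they are. We show that this changes the answer.

### 1.1. Our Contributions

Let an item at distance $r$ have weight $ae^{-r^\theta}$, let $\phi(x)=x/(1+x)$, and define
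$$\rho^*=\inf\frac{\mathsf E\,\phi(N+\mathsf E Y)}{\mathsf E\,\phi(N+Y)}.\tag{1}$$
The infimum is over jointly distributed $N,Y\ge0$ with $\mathsf EY<\infty$ and a positive denominator. We prove that $0.88\le\rho^*<0.884$.

1. **A Lower Bound:** For $\theta\ge1$ and $\epsilon>0$, it is NP-hard to achieve $\rho^*+\epsilon$ for every sufficiently large constant $a$ (Theorem 1).

2. **A Matching Algorithm:** For $0<\theta<2$ and every constant $a$, the factor $\rho^*-\epsilon$ is achievable in randomized polynomial time. Under the assumptions of FLS, with polylogarithmically many slots and types, it is achievable with their runtime exponent and an additive error $\epsilon$ (Theorem 2).

3. **An Example for Inner Products:** For $\theta\ge2$ and large constant $a$, sum-of-squares relaxations of polynomial degree have a gap approaching $1-1/e$, even in logarithmic dimension (Theorem 3).

Section 2 gives the model and Section 3 explains the constant. Sections 4–6 prove the three results, and Section 7 lists what remains open.

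### 1.2. Related Work

**Assortment Optimization and Maximum Capture:** Our objective is known in facility location as maximum capture. The greedy guarantee is $1-1/e$ (see Dam et al. 2021), and El Housni and Udwani (2023) show that it is optimal for unrestricted weights. Barman et al. (2021) find exact thresholds for concave coverage on arbitrary set systems. For the reward $j\mapsto\phi(aj)$, their threshold tends to $1-1/e$ as $a$ grows. We know of no earlier guarantee for our model, in arbitrary dimension, that stays bounded away from $1-1/e$. Our reduction follows the pattern of Feige (1998), and (1) is a correlation gap in the spirit of Agrawal et al. (2012).

**Metric Decompositions:** Lemma 4 is a local form of the Euclidean decomposition of Charikar et al. (1998). We combine it with shifting over scales, as in Baker (1994). An analogous critical exponent appears in coarse geometry (Guentner and Kaminker 2004). The graphs of Section 6 are homology covers, with the Hamming embedding used by Arzhantseva et al. (2012). We analyze them through signed adjacency matrices, as in Bilu and Linial (2006).

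**Sum-of-Squares Lower Bounds:** The passage from expanding linear equations to pseudo-expectations is due to Grigoriev (2001), Schoenebeck (2008) and Tulsiani (2009). Our task is to fit such equations into the geometry.

## 2. Model and Assumptions

An instance consists of a set $V$ of $n$ items, $m$ user types, and a budget $k$. Items and types are points of a Euclidean space, and may coincide. The user $U$ is uniform over the types, and the *mass* of a set of types is its probability. Put
$$K(r)=ae^{-r^\theta},\qquad W_u(S)=\sum_{v\in S}K(\|u-v\|),\qquad f(S,u)=\phi(W_u(S)).$$
We call $K(\|u-v\|)$ the *attraction* of $v$ for $u$. The problem is
$$\mathrm{OPT}=\max_{S\subset V,\ |S|\le k}g(S),\qquad g(S)=\mathsf E f(S,U).$$
The function $g$ is monotone and submodular.

**Assumption 1.** *The parameters $a,\theta>0$ are constants. The dimension and diameter of the instance are unrestricted.*

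Here $a$ is the odds of conversion on a single perfect match. If $a$ could grow with the instance, dilating the embedding would recover noiseless coverage by balls. In the algorithms, arithmetic and evaluations of $K$ have unit cost, and we suppress polynomial factors in the dimension.

The next assumption is needed only for sub-linear time.

**Assumption 2** (Assumptions 2 and 3 of FLS). *For some $c>1$ and $\beta<1$, every point $u$ satisfies $\sum_{v}\phi(K(\|u-v\|/c))\le n^\beta$. The corresponding near neighbor data structures have query time $O(n^\alpha)$, where we take $\beta\le\alpha<1$.*

Under Assumption 2, Lemmas 1 and 2 of FLS give the following for each fixed $\epsilon>0$. After preprocessing, one can draw a candidate set in expected time $n^{\alpha}\,\mathrm{poly}(k,\log n)$ whose best offer set has expected value at least $\mathrm{OPT}-\epsilon$.

### 2.1. Examples

**Utility Linear in Distance:** The logit model with utility $-\|u-v\|/\sigma$ is the case $\theta=1$, after rescaling the space.

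**Inner-Product Utility:** FLS consider unit vectors with attraction $e^{v^\top u/\sigma}/w$. Rescaling by $(2\sigma)^{-1/2}$ gives $\theta=2$ and $a=e^{1/\sigma}/w$. Instances on spheres of arbitrary radius thus correspond to arbitrary $\sigma$, with $w$ tuned to keep $a$ fixed.

## 3. Overview

A user's total attraction has two parts: a part $N$ from a few nearby items, and a part $Y$ from many distant items of tiny weight.

When $\theta<2$, we can cut the instance into cells so that a user's relevant nearby items usually lie in one cell. A relaxation can describe each cell exactly, so rounding preserves the whole distribution of $N$. Rounding the cells independently replaces $Y$ by its mean. The only loss is in the correlation between $N$ and $Y$, and (1) measures that loss. The lower bound shows that this correlation can encode an NP-hard problem.

**Lemma 1.** $0.88\le\rho^*<0.884$.

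For the upper bound, let $(N,Y)$ be $(6,0)$ or $(0,0.9)$ with equal probability. The ratio in (1) is then
$$\frac{\phi(6.45)+\phi(0.45)}{\phi(6)+\phi(0.9)}=0.8837\ldots$$
The lower bound is proved in Appendix A.1.

## 4. The Lower Bound in Detail

A Label Cover instance is a simple biregular bipartite graph on $\mathcal A\cup\mathcal B$, with a map $\pi_{pz}:\Sigma\to\Sigma'$ on each edge $pz$. Labels $l\in\Sigma$ for $p\in\mathcal A$ and $l'\in\Sigma'$ for $z\in\mathcal B$ satisfy the edge if $\pi_{pz}(l)=l'$.

For every $\delta>0$, it is NP-hard to distinguish fully satisfiable instances (YES) from those in which no labeling satisfies more than a $\delta$ fraction of the edges (NO). The degrees and alphabet sizes depend only on $\delta$ (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity).

### 4.1. An Idealized Instance

Fix $\epsilon>0$. By truncating and rounding a near-minimizer of (1), we obtain $(N,Y)$, uniform on a finite multiset $\Omega$ of pairs of positive rationals, such that
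$$\nu_0:=\mathsf E\phi(N+\mathsf EY)<(\rho^*+\epsilon)\nu_1,\qquad \nu_1:=\mathsf E\phi(N+Y).$$
Fix $\eta\in(0,1)$ with $\nu_0+6\eta<(\rho^*+\epsilon)(\nu_1-\eta)$. For $s,x\ge0$ let
$$H(s,x)=1-\int_0^\infty(\mathsf Ee^{-tN})^{s}\,e^{-tx\mathsf EY}\,e^{-t}\,dt.$$
The integrand is the exponential of an affine function of $(s,x)$, so $H$ is jointly concave. Since $\phi(W)=1-\int_0^\infty e^{-tW}e^{-t}dt$, we have $H(1,1)=\nu_0$. Hence
$$H(s,x)\le\nu_0+\lambda_1(s-1)+\lambda_2(x-1),\tag{2}$$
where $\lambda_1,\lambda_2>0$ are the partial derivatives at $(1,1)$.

Choose a rational $\omega>0$ with $|\lambda_1-\omega\lambda_2|(1+1/\omega)\le\eta$. Set $b=(2+\omega+1/\omega)/\eta$ and $\delta=\eta/(b^2\max Y)$. Given a Label Cover instance, take positive integers $T,T'$ with $T|\mathcal A|=\omega T'|\mathcal B|$, and build the following instance.

- There is a *niche item* $(p,i,l)$ for each $p\in\mathcal A$, $i\in[T]$ and $l\in\Sigma$.
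- There are $T'$ copies of a *background item* $(z,l')$ for each $z\in\mathcal B$ and $l'\in\Sigma'$.
- There is a type $(pz,i,\xi)$ for each edge $pz$, each $i\in[T]$, and each $\xi=(N_{l'},Y_{l'})_{l'\in\Sigma'}\in\Omega^{\Sigma'}$.
- The budget is $k=T|\mathcal A|+T'|\mathcal B|$.

For now we prescribe the attractions directly. For type $(pz,i,\xi)$, item $(p,i,l)$ has attraction $N_{\pi_{pz}(l)}$, each copy of $(z,l')$ has attraction $Y_{l'}/T'$, and every other item has attraction zero.

**Lemma 2.** *The idealized instance has optimum at least $\nu_1$ in the YES case and at most $\nu_0+3\eta$ in the NO case.*

**Proof.** In the YES case, offer every item that agrees with a satisfying labeling. If $l'$ is the label of $z$, then type $(pz,i,\xi)$ has total attraction $N_{l'}+Y_{l'}$. The value is $\nu_1$.

In the NO case, fix a feasible set. Let $A_{pi}$ be the set of $l$ for which $(p,i,l)$ is offered. Let $x_z(l')$ be the offered fraction of the copies of $(z,l')$, and write $|x_z|=\sum_{l'}x_z(l')$. For a random type, biregularity turns the budget into
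$$\omega(\mathsf E|A_{pi}|-1)+(\mathsf E|x_z|-1)\le0.\tag{3}$$
In particular, $\mathsf E|A_{pi}|\le1+1/\omega$ and $\mathsf E|x_z|\le1+\omega$.

Fix $pz$ and $i$, and define the overlap $o=\sum_{l'\in\pi_{pz}(A_{pi})}x_z(l')$. Discard the background items counted in $o$. This lowers conversion by at most $\min(1,o\max Y)$.

The remaining attraction $W'$ is the sum of a niche part and a background part, which depend on disjoint coordinates of $\xi$. Jensen's inequality gives $\mathsf Ee^{-tjN}\ge(\mathsf Ee^{-tN})^j$ for each multiplicity $j\ge1$. Applying Jensen's inequality to the background part too,
$$\mathsf E_\xi e^{-tW'}\ge(\mathsf Ee^{-tN})^{|A_{pi}|}e^{-t|x_z|\mathsf EY}.$$
Thus $\mathsf E_\xi\phi(W')\le H(|A_{pi}|,|x_z|)$. By (2), (3) and the choice of $\omega$, this averages to at most $\nu_0+\eta$.

It remains to bound the overlap. By Markov's inequality, the event $\mathcal E=\{|A_{pi}|\le b,\ |x_z|\le b\}$ fails with probability at most $\eta$. Label each $p$ by a uniform element of $A_{pi}$ for a uniform $i$. Label each $z$ with probabilities proportional to $x_z$. Use arbitrary labels where these rules are undefined. The expected fraction of satisfied edges is at least $\mathsf E[o\mathbf 1_{\mathcal E}]/b^2$, and it is at most $\delta$. Hence
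$$\mathsf E\min(1,o\max Y)\le\eta+b^2\delta\max Y=2\eta.\qquad\square$$

### 4.2. Realizing the Instance in Euclidean Space

**Lemma 3.** *Let $\theta\ge1$. There is a constant $a_0$ with the following property. For each fixed $a\ge a_0$ and a suitable $T'$ polynomial in the Label Cover size, the items and types can be placed so that all prescribed nonzero attractions are exact, and all other items have total attraction at most $2\eta$ for each type.*

**Proof.** Let $J_p$ be the set of pairs $j=(z,l')$ with $z$ adjacent to $p$. Its size $q$ is a constant. Define $r,t,s$ by
$$K(r)=1/T',\qquad t=r/\sqrt{5-1/q},\qquad K(\sqrt2\,s)=1.$$
Take orthonormal vectors $\mathbf e_j$ for $j\in\mathcal B\times\Sigma'$, $\mathbf e_{pi}$ for $(p,i)\in\mathcal A\times[T]$, $\mathbf e_l$ for $l\in\Sigma$, and $\mathbf e_0$. Place the copies of background item $j$ at $t\mathbf e_j$. Place $(p,i,l)$ at $c_{pi}+s\mathbf e_l$, where
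$$c_{pi}=\frac tq\sum_{j\in J_p}\mathbf e_j+2t\,\mathbf e_{pi}.$$
The center $c_{pi}$ is at distance $r$ from $t\mathbf e_j$ for $j\in J_p$. It is at distance at least $t\sqrt{5+1/q}$ from all other background items and all other centers.

Place type $(pz,i,\xi)$ at $u=c_{pi}+h$, where
$$h=\sum_{j\in J_p}h_j\Big(\mathbf e_j-\frac{\mathbf e_{pi}}{2q}\Big)+\sum_{l\in\Sigma}h_l\mathbf e_l+h_0\mathbf e_0,\qquad\|h\|=s.$$
Since $h\perp c_{pi}$, we have for $j\in J_p$ and $l\in\Sigma$
$$\|u-t\mathbf e_j\|^2=r^2+s^2-2th_j,\qquad\|u-c_{pi}-s\mathbf e_l\|^2=2s^2-2sh_l.\tag{4}$$
Solve (4) for $h_j$ and $h_l$ to obtain the prescribed attractions. For those $j\in J_p$ whose prescribed attraction is zero, use $\eta/(qT')$ instead. These items contribute at most $\eta$ in total.

We must check that $h_0$ can be chosen to give $\|h\|=s$. Let $\Lambda\ge1$ bound $|\log(\eta/q)|$ and the absolute logarithms of all entries of $\Omega$. Choose $a_0$ so that $s\ge6\Lambda(q+|\Sigma|)$.

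Because $\theta\ge1$, the slope of $-\log K$ is at least one on $[1,\infty)$. The required distances are therefore within $\Lambda$ of $r$ and of $\sqrt2s$, respectively. As $r/t<\sqrt5$, equation (4) gives $|h_j|,|h_l|\le3\Lambda$ for large $T'$. The two sums in $h$ then have total norm at most $s$, so $h_0$ exists.

Every remaining item is at distance at least $t\sqrt{5+1/q}-2s\ge(1+\gamma)r$ from $u$, for a constant $\gamma>0$ and large $T'$. Its attraction is at most $a(aT')^{-1-\gamma}$. There are $O(T'|\mathcal B|)$ items, so these contribute at most $\eta$ once $T'$ is a large enough polynomial. $\square$

### 4.3. Combining the Two Steps

Lift the points to a very large sphere in one more dimension, and round the coordinates to polynomial precision. This can be done while changing $g$ by at most $\eta$. Since $\phi$ is 1-Lipschitz, Lemmas 2 and 3 give $\mathrm{OPT}\ge\nu_1-\eta$ in the YES case and $\mathrm{OPT}\le\nu_0+6\eta$ in the NO case. We have proved the following.

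**Theorem 1.** *For every $\theta\ge1$ and $\epsilon>0$ there is $a_0$ such that, for every fixed $a\ge a_0$, approximating $\mathrm{OPT}$ within a factor $\rho^*+\epsilon$ is NP-hard, even on a sphere.*

The gap is between two constants, so a sufficiently small additive error does not help. Neither does Assumption 2. To see this, pad an instance of size $n_0$ with items at unit spacing along a distant ray. The objective barely changes, and the sum in Assumption 2 is at most $n_0+O(1)$. Polynomial padding gives hardness for any $\beta>0$, even with polynomial preprocessing.

We may also pad to $n=2^{n_0^\kappa}$ for small $\kappa>0$. Thus beating $\rho^*$ for all constants $a$ and all polylogarithmic $k,m$ would put NP in randomized subexponential time.

## 5. The Matching Algorithm in Detail

Throughout this section, $0<\theta<2$.

### 5.1. Cutting the Instance into Cells

**Lemma 4.** *Let $r,\delta>0$ and $\Delta\ge2r$. Let $X$ be a finite Euclidean set with at most $L$ points within distance $3\Delta$ of any one of its points, where*
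$$12L\le\delta\exp\!\big(\delta^2\Delta^2/(288r^2)\big).\tag{5}$$
*Given finitely many points, each within $r$ of $X$, we can sample in polynomial time a map $\chi$ from these points to $X$ such that $\|y-\chi(y)\|\le2\Delta$ always, and $\mathsf P(\chi(y)\ne\chi(y'))\le\delta$ whenever $\|y-y'\|\le r$.*

**Proof.** Let $\sigma=3r/\delta$. The *candidates* for $y$ are the points of $X$ within $2\Delta$ of it. There are at most $L$ of them. Draw $z\sim\mathcal N(y,\sigma^2I)$, and let $\mu_y$ be the law of the candidate nearest to $z$, with ties broken in a fixed order.

Some candidate $x_0$ is within $r$ of $y$. A candidate farther than $\Delta$ from $y$ beats $x_0$ only if $z$ lies in a half-space at distance at least $\Delta/4$ from $y$. So the winner is within $\Delta$ of $y$, except with probability at most $Le^{-\Delta^2/(32\sigma^2)}\le\delta/12$.

If $\|y-y'\|\le r$, the two Gaussians can be coupled to agree except with probability $r/(2\sigma)=\delta/6$. Suppose they agree and each winner is within $\Delta$ of its own point. Then both winners are candidates for both points, so they coincide. Hence $\mu_y$ and $\mu_{y'}$ are within $\delta/3$ in total variation.

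Replace each $\mu_y$ by an empirical estimate with expected total variation error at most $\delta/12$. This takes $O(L/\delta^2)$ samples. Correlated sampling (Kleinberg and Tardos 2002) draws from all these distributions at once, so that any two draws differ with probability at most twice the total variation distance. This gives the bound $2(\delta/3+\delta/6)=\delta$. $\square$

**Parameters.** Fix $\eta\in(0,1/8)$. Given $R\ge1$, put
$$b=\Big\lceil\frac1{\eta K(R)}\Big\rceil,\qquad B=\Big\lceil\frac1{\eta K(7\Delta)}\Big\rceil,\qquad L=\Big\lceil\frac{8B}{\eta^2}\Big\rceil.$$
Choose $\Delta\ge4R$ so that (5) holds with $r=2R$ and $\delta=\eta/b$. This is possible because $\log L=O(\Delta^\theta)$ and $\theta<2$. Then choose $R'>4\Delta$ with $BK(R')\le\eta$.

Starting from $R=1$, iterate $R\mapsto R'$ to get $\lceil1/\eta\rceil$ disjoint ranges $(R,R']$. The algorithm tries every range and returns its best answer. All these parameters are constants. We assume $k\ge B/\eta^2$ for every range, since smaller $k$ can be handled by enumeration.

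Let $O$ be optimal, and let $W'_u$ be $W_u(O)$ without the items whose distance from $u$ lies in $(R,R']$. Concavity gives $\phi(W)-\phi(W-w)\le(w/W)\phi(W)$. The losses from the different ranges thus sum to at most $\mathrm{OPT}$, and some range satisfies
$$\mathsf E\phi(W'_U)\ge(1-\eta)\mathrm{OPT}.\tag{6}$$
We analyze that range. Let $G\in[\mathrm{OPT}/2,\mathrm{OPT}]$ be the greedy value, and proceed as follows.

**(a)** While some item has unassigned types of mass at least $\eta G/k$ within distance $R$, make it an *anchor* and assign those types to it. All anchors start out *live*.

**(b)** While some live anchor has more than $L$ live anchors within distance $3\Delta$, add $B$ of them to an initially empty set $S_0$. Then *retire* all of them, together with their types.

**(c)** Call a type live if its anchor is live. Let $X$ be the set of live anchors, and apply Lemma 4 to the live types and the items within $2R$ of $X$. The fibers of $\chi$ are the *cells*. Each has diameter at most $4\Delta$.

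**Lemma 5.** *Every retired type has $f(S_0,u)\ge1-\eta$, and $|S_0|\le\eta k$.*

**Proof.** A retired type has $B$ items of $S_0$ within $7\Delta$, so $W_u(S_0)\ge1/\eta$.

Suppose that $j$ rounds of (b) have run and $jB\le k$. Then $S_0$ is feasible, and the retired mass is at least $jL\eta G/k$. So $\mathrm{OPT}\ge jL\eta\,\mathrm{OPT}/(4k)$, which gives $jB\le\eta k/2$. As $B\le k/2$, we also have $(j+1)B\le k$. The bound follows by induction. $\square$

### 5.2. A Concave Relaxation

The variables are a vector $x\in[0,1]^V$ and, for each cell $P$, the law $\pi_P$ of a random set $C_P$ of at most $B$ items of $P$. The constraints are $\sum_vx_v\le k$ and $\mathsf P(v\in C_P)\le x_v$.

For a live type $u$ in cell $P$, let $N_u=W_u(C_P)$. For an unassigned type, let $N_u=0$. In both cases put
$$y_u=\sum_{v:\|u-v\|>R'}K(\|u-v\|)\,x_v,\qquad\Phi_u=\sup\{\mathsf E\phi(N_u+Y):Y\ge0,\ \mathsf EY\le y_u\}.$$
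For a retired type, put $\Phi_u=1$. The relaxation maximizes the average $\Phi$ of the $\Phi_u$.

By Jensen's inequality, $\Phi_u=\phi(y_u)$ for unassigned types, and for live types $Y$ may be taken to be a function of $C_P$. For live types, $\Phi_u$ is then the maximum of
$$\sum_C\pi_P(C)\,\phi\big(W_u(C)+z_C/\pi_P(C)\big)$$
over $z\ge0$ with $\sum_Cz_C\le y_u$. Each summand is the perspective of a concave function. We therefore have a concave program of polynomial size, and we solve it to within $\eta G$.

**Lemma 6.** *In expectation over the cells, the relaxation has optimum at least $(1-4\eta)\mathrm{OPT}$.*

**Proof.** Let $x$ be the indicator of $O$, and let $C_P$ consist of any $\min(B,|O\cap P|)$ items of $O\cap P$. Call an item of $O$ *near* $u$ if it is within distance $R$.

By step (a), the unassigned types with a near item have mass at most $\eta G$. Every other unassigned type has $\Phi_u=\phi(W'_u)$.

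Let $u$ be live. Before drawing the cells, mark $b$ of its near items, or all of them if there are fewer. With probability at least $1-\eta$, all marked items lie in the cell $P$ of $u$. On this event there are two cases.

- If $|O\cap P|>B$, then $N_u\ge BK(4\Delta)\ge1/\eta$.
- Otherwise $C_P$ contains the marked items. It then contains all near items, or else $N_u\ge bK(R)\ge1/\eta$.

In either case $\Phi_u\ge(1-\eta)\phi(W'_u)$. By (6), the expected objective is at least $((1-\eta)^3-\eta)\mathrm{OPT}$. $\square$

### 5.3. Rounding

Draw the sets $C_P$ independently. Also toss an independent coin for each item. Let $S_1$ contain the items that lie in some $C_P$ or whose coin lands heads. Since $\mathsf P(v\in C_P)\le x_v$, the coins can be biased so that $\mathsf P(v\in S_1)=x_v$.

**Lemma 7.** *We have $\mathsf Eg(S_0\cup S_1)\ge(1-\eta)\rho^*\Phi$ and $\mathsf E(|S_0\cup S_1|-k)_+\le2\eta k$.*

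**Proof.** Let $I_v$ indicate $v\in S_1$. For distinct $v,v'$ in a common cell $P$, the covariance of $I_v$ and $I_{v'}$ is that of their memberships in $C_P$, multiplied by the probability that both coins land tails. It is therefore at most $\mathsf P(v,v'\in C_P)$. All other pairs are independent. Since $|C_P|\le B$, any weights $\kappa_v\in[0,\kappa]$ satisfy
$$\mathrm{Var}\Big(\sum_v\kappa_vI_v\Big)\le B\kappa\sum_v\kappa_vx_v.\tag{7}$$
Unit weights give $\mathrm{Var}|S_1|\le Bk\le\eta^2k^2$. With Lemma 5, this proves the second claim.

For a type $u$ that is not retired, let $Z_u$ be the attraction of the items of $S_1$ farther than $R'$. It has mean $y_u$, and by (7) its variance is at most $\eta y_u$. It is independent of $N_u$ because $R'>4\Delta$.

If $W\ge0$ has mean $\mu>0$ and variance at most $\eta\mu$, then Cauchy–Schwarz gives
$$\mathsf E\phi(W)\ge\frac{\mu^2}{\mathsf E[W(1+W)]}\ge\frac{\mu}{1+\mu+\eta}\ge(1-\eta)\phi(\mu).$$
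Apply this to $N_u+Z_u$ conditionally on $N_u$, and then use (1):
$$\mathsf Ef(S_1,u)\ge(1-\eta)\,\mathsf E\phi(N_u+y_u)\ge(1-\eta)\rho^*\Phi_u.$$
Lemma 5 covers the retired types. $\square$

If $S=S_0\cup S_1$ has more than $k$ items, output a uniform $k$-subset of it. By submodularity, this subset has expected value at least $kg(S)/|S|$. In particular $g(S)/|S|\le\mathrm{OPT}/k$, so the expected loss is at most $(|S|-k)\mathrm{OPT}/k$. By Lemmas 6 and 7, the output has expected value at least
$$\big((1-\eta)(1-5\eta)\rho^*-2\eta\big)\mathrm{OPT}\ge(\rho^*-8\eta)\mathrm{OPT}.$$

### 5.4. Recovering Sub-Linear Time

A polynomial in the size of the FLS candidate set need not be sub-linear in $n$. We therefore shrink that set first, using the following lemma, which is proved in Appendix A.2.

**Lemma 8.** *For fixed $\epsilon>0$ there is $M=(2m)^{O(\log^{4/\theta}(2k))}$ such that any $n'$ items can be reduced to at most $kM$ of them, in time $O(n'mM)$, while lowering the optimum by at most $3\epsilon$.*

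If $k$ and $m$ are polylogarithmic in $n$, then $M=n^{o(1)}$. We draw the FLS candidate set, apply Lemma 8, and run the algorithm above on what remains. After rescaling $\epsilon$, we obtain the following.

**Theorem 2.** *Fix $0<\theta<2$, $a>0$ and $\epsilon>0$. A randomized polynomial-time algorithm returns a feasible set of expected value at least $(\rho^*-\epsilon)\mathrm{OPT}$. If Assumption 2 holds and $k,m\le\log^{O(1)}n$, then expected value at least $\rho^*\mathrm{OPT}-\epsilon$ is achievable in expected query time $n^{\alpha+o(1)}$.*

## 6. An Example for Inner-Product Utilities

At $\theta=2$ we can no longer meet condition (5). The next lemma, proved in Appendix A.3, shows that the obstacle is real. A Euclidean set with $e^{O(r^2)}$ points in each ball of radius $r\ge1$ need not split into small cells.

**Lemma 9.** *For every $\delta>0$ there are constants $d,C,\gamma>0$ and, for infinitely many $k$, a $d$-regular graph $\Gamma$ on $k$ points of $\{0,1\}^{O(\log k)}$ such that:*

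1. *Adjacent vertices differ in exactly one coordinate.*
2. *For $s\ge1$, at most $C^s$ vertices are within Hamming distance $s$ of any vertex.*
3. *Any set $A$ of at most $k^\gamma$ vertices contains at most $\delta d|A|$ ordered adjacent pairs.*

Represent an offer set $S$ by indicator variables $X_v$. A *degree-$D$ pseudo-expectation* is a linear functional $\tilde{\mathsf E}$ on polynomials of degree at most $D$. It satisfies $\tilde{\mathsf E}1=1$, is nonnegative on squares, and vanishes on multiples of $X_v^2-X_v$ and of $\sum_vX_v-k$. These are the feasible points of the sum-of-squares relaxation.

Say that $\tilde{\mathsf E}$ *promises* $\nu$ if each type $u$ has a constant-size set $T_u$ of items with $\tilde{\mathsf E}f(S\cap T_u,u)\ge\nu$. Here $f(S\cap T_u,u)$ is read as a multilinear polynomial. For a true distribution over offer sets, such a promise implies $\mathrm{OPT}\ge\nu$.

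**Theorem 3.** *Let $\theta\ge2$ and $\epsilon>0$. There is $\gamma>0$ such that the following holds for every sufficiently large constant $a$ and infinitely many $k$. Some instance with $n,m=O(k)$, on a sphere of dimension $O(\log k)$, has $\mathrm{OPT}\le1-1/e+\epsilon$ and admits a pseudo-expectation of degree $\Omega(k^\gamma)$ that promises $1-\epsilon$.*

**Proof.** Fix a small $\eta>0$ and a large prime $q$. Put $L=\lceil q/\eta^2\rceil$ and $Q=L(q+1)$. Take $\Gamma$ from Lemma 9, with $\delta$ small in terms of $Q$ and $\eta$.

*A coverage problem.* The items are the pairs in $\Gamma\times\mathbb F_q$, and the budget is $k=|\Gamma|$. Each vertex hosts $L$ types. Each type $u$ makes $q+1$ independent picks $(x_{uj},b_{uj})$, where $x_{uj}$ is a uniform neighbor of its host and $b_{uj}$ is uniform in $\mathbb F_q$. A set *covers* $u$ if it contains one of these picks.

Fix a feasible set. By regularity, one pick lands in it with probability at most $1/q$ on average over hosts. By concavity, the expected covered fraction is at most $1-(1-1/q)^{q+1}$. Apply Hoeffding's inequality and a union bound over at most $2^{qk}$ sets. With probability $1-o(1)$, no feasible set exceeds this fraction by more than $\eta$.

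*Removing dense spots.* Form the bipartite multigraph with an edge from $u$ to $x_{uj}$ for each pick. Call a connected subgraph *dense* if it has $s$ nodes, where $2\le s\le k^\gamma$, and $s-1+\lceil s/11\rceil$ edges.

The multigraph of all possible edges has degree at most $Qd$. It therefore has at most $(eQd)^{s-1}$ trees on $s$ nodes through a given type. By Lemma 9(3), the nodes of such a tree span at most $Q\delta ds$ possible edges. Any $i$ possible edges are all present with probability at most $d^{-i}$. So, for small $\delta$, the expected number of dense subgraphs through a given type is at most
$$\sum_{s\ge2}(eQ)^s(11eQ\delta)^{s/11}\le\eta/2.$$
Fix an outcome in which the coverage bound holds and at most an $\eta$ fraction of the types lie in dense subgraphs. Delete those types. Now every subgraph on $s\le k^\gamma$ nodes has at most $12s/11$ edges, and each type's picks lie at distinct vertices.

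*The pseudo-expectation.* Let $\mathcal C\subset\mathbb F_q^{q+1}$ consist of the words $((s+tj)_{j\in\mathbb F_q},t)$ with $s,t\in\mathbb F_q$. Every word of $\mathcal C$ has a zero coordinate. Every nonzero word of $\mathcal C^\perp$ has weight at least three.

Introduce unknowns $\zeta_x\in\mathbb F_q$ for $x\in\Gamma$, and give type $u$ the constraint $(\zeta_{x_{uj}}-b_{uj})_j\in\mathcal C$. If this constraint holds, then the set $\{(x,\zeta_x):x\in\Gamma\}$ covers $u$.

A family $w=(w_u)$ of words of $\mathcal C^\perp$ combines the constraints into one equation $\langle\partial w,\zeta\rangle=b(w)$, where $(\partial w)_x=\sum_{x_{uj}=x}w_{uj}$ and $b(w)=\sum w_{uj}b_{uj}$. Let $|w|$ count the nonzero $w_u$, and suppose $|w|\le k^\gamma/(q+2)$. The nonzero entries of $w$ form a subgraph with $E\ge3|w|$ edges and $v\ge11E/12-|w|$ vertices of $\Gamma$. At least $2v-E$ of these vertices have degree one, so
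$$|\mathrm{supp}\,\partial w|\ge\tfrac56E-2|w|\ge|w|/2.\tag{8}$$

Put $D=\lfloor k^\gamma/(4q+8)\rfloor$. Call a vector $\xi\in\mathbb F_q^\Gamma$ of support at most $D$ *derivable* if $\xi=\partial w$ for some $|w|\le2D$. By (8), this $w$ is unique. With $\omega=e^{2\pi i/q}$, set $\tilde{\mathsf E}\,\omega^{\langle\xi,\zeta\rangle}=\omega^{b(w)}$ if $\xi$ is derivable, and zero otherwise.

On vectors of support at most $D/2$, the relation "$\xi-\xi'$ is derivable" is an equivalence. Indeed, the sum of two witnesses has size at most $4D$, and hence at most $2D$ by (8). Since witnesses add, the moment matrix is block diagonal with positive semidefinite blocks of rank one. Substituting $X_{(x,b)}=\mathbf 1[\zeta_x=b]$ gives a degree-$D$ pseudo-expectation.

The indicator $I_u$ of the constraint of $u$ is the average of $\omega^{\langle\partial w,\zeta\rangle-b(w)}$ over the families $w$ supported on $u$. Hence $\tilde{\mathsf E}I_u=1$.

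*The embedding.* By Lemma 9(2), we can color the items with $O(1)$ colors so that distinct items whose vertices are within Hamming distance two get different colors. Place an item with vertex $x$ at $t\cdot(x,\text{indicator of its color})$. Place a type with host $y$ at $t\cdot(y,\text{indicator of the colors of its picks})$. All points are corners of a cube, so they lie on a sphere.

A type is at squared distance $t^2(q+1)$ from each of its picks. Any other item, with vertex $x$, is at squared distance at least $t^2(q+\max(2,\|x-y\|_1))$. Choose $t$ so that $K(t\sqrt{q+1})=1/\eta$. Then $t\to\infty$ as $a\to\infty$. As $\theta\ge2$, for large $a$ the items that were not picked have total attraction at most
$$\eta^{-1}\sum_{s\ge2}C^se^{-t^2(s-1)}\le\eta.$$
Thus $\mathrm{OPT}\le1-(1-1/q)^{q+1}+O(\eta)$.

Finally, let $T_u$ be the picks of $u$. Then $f(S\cap T_u,u)-(1-\eta)I_u$ is a nonnegative function of $q+1$ unknowns, and so it is the square of such a function. Therefore $\tilde{\mathsf E}$ promises $1-\eta$. $\square$

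## 7. Conclusion

For a fixed Euclidean logit model with $1\le\theta<2$, the factor $1-1/e$ can be raised to $\rho^*\approx0.88$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no larger factor holds for every constant $a$. The algorithm serves to locate this threshold, and its dependence on $a,\theta,\epsilon$ is far from practical.

We have not determined the threshold for an individual value of $a$, or for $\theta<1$. For $\theta\ge2$ we have shown only that it lies between $1-1/e$ and $\rho^*$. Theorem 3 points to the lower end, but it limits a family of relaxations and is not an NP-hardness result.

## A. Additional Proofs

### A.1. Proof of Lemma 1

Let $\rho=0.88$ and $y=\mathsf EY$. We may assume $y>0$. Put $\lambda=\phi'(2y)=(1+2y)^{-2}$. Let $\bar\phi$ equal $\phi$ on $[2y,\infty)$, and equal the tangent to $\phi$ at $2y$ on $[0,2y]$. Then $\bar\phi\ge\phi$ and $\bar\phi$ is $\lambda$-Lipschitz, so $\mathsf E\phi(N+Y)\le\mathsf E\bar\phi(N)+\lambda y$. It suffices to show
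$$\phi(x+y)\ge\rho(\bar\phi(x)+\lambda y)\quad\text{for all }x\ge0.$$
On $[0,2y]$ the left side is concave and the right side is linear. So we need only treat $x=0$ and $x\ge2y$.

At $x=0$ we have $\bar\phi(0)=4y^2\lambda$, and the claim reads $(1+2y)^2\ge\rho(1+y)(1+4y)$. This holds because $\rho<8/9$ and $9(1+2y)^2-8(1+y)(1+4y)=(1-2y)^2$.

For $x\ge2y$ we need $h(x):=\phi(x+y)-\rho\phi(x)\ge\rho\lambda y$.

If $y\le1/20$, then $\phi'(x+y)\ge\phi'(x)/(1+y)^2\ge\rho\phi'(x)$ for all $x\ge0$. Hence $h(x)\ge h(0)=\phi(y)\ge\lambda y$.

If $y\ge1/20$, then Cauchy–Schwarz gives
$$h(x)=1-\rho+\frac{\rho}{1+x}-\frac1{1+x+y}\ge1-\rho-\frac{(1-\sqrt\rho)^2}{y}\ge\frac{30y-1}{250y}.$$
This is at least $\rho\lambda y$, because
$$(30y-1)(1+2y)^2-220y^2=(20y-1)(6y^2-5y+1.05)+2y^2+0.05$$
and the quadratic factor has no real root. $\square$

### A.2. Proof of Lemma 8

Choose $R=O(\log^{1/\theta}(2k))$ with $R\ge1$ and $K(R)\le\epsilon/k$. Give item $v$ the profile $(\min(\|u-v\|,R)^\theta)_u$, indexed by types. Scan the items. Each joins a cluster whose founder's profile is within $\epsilon$ of its own in every coordinate, or else founds a new cluster. Keep $k$ items from each cluster, or all of them if there are fewer.

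The items of an optimal set can be replaced by distinct kept items from the same clusters. An attraction $\kappa$ becomes at least $e^{-2\epsilon}\kappa-\epsilon/k$. So each conversion probability falls by at most $3\epsilon$.

We count the founders by a perceptron argument, as in Zhang (2002). At most one founder has no type within distance $R$. For any other founder $v$, choose such a type $u_0$ and move the origin there. Let $\tau=\epsilon^{2/\theta}/5$, and start from $\hat v=0$. While some type $u$ with $\|u\|\le2R$ has $|\langle u,v-\hat v\rangle|>\tau$, add $\pm\tau u/(4R^2)$ to $\hat v$, with the sign of that inner product. Each step lowers $\|v-\hat v\|^2$ by at least $\tau^2/(4R^2)$. There are thus at most $4R^4/\tau^2$ steps.

Suppose two founders share $u_0$, $\hat v$ and $\lfloor\|v\|^2/\tau\rfloor$. Their squared distances to any type with $\|u\|\le2R$ differ by at most $5\tau$, and all other types are farther than $R$ from both. Their profiles then differ by at most $(5\tau)^{\theta/2}=\epsilon$, which is impossible. So the number of clusters is at most
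$$1+m(R^2/\tau+1)(2m+1)^{4R^4/\tau^2}.\qquad\square$$

### A.3. Proof of Lemma 9

For arbitrarily large $d$, Lubotzky et al. (1988) give infinitely many connected $d$-regular graphs $\mathcal H$, on $h$ vertices, with girth $\Omega_d(\log h)$ and all eigenvalues but the largest at most $2\sqrt d$ in absolute value. Fix a root $o$ of $\mathcal H$.

The vertices of $\Gamma$ are the edge sets $z\subset E(\mathcal H)$ whose boundary modulo 2 is $o+x$ for some vertex $x$. We call $x$ the *head* of $z$. The neighbors of $z$ are obtained by toggling one edge at its head. This graph is $d$-regular, has $k=h2^{dh/2-h+1}$ vertices, and lies in $\{0,1\}^{dh/2}$. Property 1 holds by construction.

*Property 2.* The symmetric difference of $z$ and $z'$ is an edge-disjoint union of cycles and a possibly empty path starting at the head of $z$. If it has at most $s$ edges, then it has $O(s/\log h)$ cycles, by the girth bound. We can describe it with $O(1)$ bits per edge and $O(\log h)$ bits for the starting point of each cycle. This is $O(s)$ bits in total.

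*Property 3.* Give the edges of $\mathcal H$ independent uniform signs $\sigma_e$, and let $M$ be the signed adjacency matrix. Hoeffding's inequality and a union bound show that, except with probability $4^he^{-4h}\le e^{-h}$,
$$y^\top My'\le4\sqrt d\,h\quad\text{for all }y,y'\in\{\pm1\}^h.\tag{9}$$

Assume (9) and put $\kappa=\delta/8$. Split a unit vector as $y=y_1+y_2$, where $y_1$ holds the entries larger than $1/(\kappa\sqrt h)$ in absolute value. There are at most $\kappa^2h$ such entries. Comparing entrywise with the unsigned adjacency matrix gives $\|My_1\|\le\kappa d+2\sqrt d$. By (9) and bilinearity, $|y_2^\top My_2|\le4\sqrt d/\kappa^2$. Hence, for large $d$,
$$\|M\|\le2\kappa d+4\sqrt d+4\sqrt d/\kappa^2\le\delta d/2.$$

Given $A\subset\Gamma$, define $F\in\mathbb R^h$ by letting $F_x$ be the sum of $\prod_{e\in z}\sigma_e$ over the $z\in A$ with head $x$. By orthogonality of characters, $\mathsf E\|F\|^2=|A|$, and $\mathsf E[F^\top MF]$ is the number of ordered adjacent pairs in $A$. We always have $\|F\|\le|A|$ and $\|M\|\le d$. The number of pairs is therefore at most
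$$\delta d|A|/2+e^{-h}d|A|^2.$$
Take $\gamma=1/d$. If $|A|\le k^\gamma\le2^{h/2}$ and $h$ is large, this is at most $\delta d|A|$. $\square$
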